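\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{\mathrm{w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}

\title{The discrete Fourier transform of odd prime length:\\
The canonical eigenbasis by counting orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q$ be an odd prime power. The restriction of the Weil representation of
$SL_2(\Fq)$ to a maximal torus contains every character once, except for the
quadratic character, which occurs twice if the torus is split and not at all
otherwise. Gurevich, Hadani and Sochen use this theorem to construct a canonical
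eigenbasis for the discrete Fourier transform (DFT) of odd prime length. We prove
it by linear algebra, combining two classical devices: an orbit count and a
determinant. The proof treats both types of tori at once, and uses no traces, no
Gauss sums and no formula for the Weil operators. We then deduce the eigenbasis
and the eigenvalue multiplicities of the DFT of odd prime length.
\end{abstract}

\section{Introduction}

Let $p$ be an odd prime. The discrete Fourier transform (DFT) of length $p$ is
the unitary operator
\[
F[f](y)=\frac{1}{\sqrt p}\sum_{x\in\mathbb{F}_p}e^{\frac{2\pi i}{p}xy}f(x)
\]
on the space $\cH$ of complex functions on $\mathbb{F}_p$. Since $F^4=I$, its
eigenspaces are large, and extra structure is needed to single out an eigenbasis.

Gurevich, Hadani and Sochen \cite{GHS} find this structure in the Weil
representation $\rho$ of $Sp=SL_2(\mathbb{F}_p)$. The operator $F$ is a multiple
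of $\rho(\w)$ for an element $\w$ whose centralizer is a maximal torus, and the
character vectors of this torus form their basis. (The same group of finite
rotations appears in the work of Balian and Itzykson \cite{BI}.) The construction
rests on the fact that the torus has almost simple spectrum.

\subsection{Main results of this paper}

We give a short proof of this fact, which is the main theorem of \cite{GHS}
(Theorem 3 there, Theorem \ref{main} here). It says that for a maximal torus
$T\subset Sp$ with quadratic character $\sigma_T$, the character spaces of $T$ in
$\cH$ satisfy
\begin{equation}\label{dims}
\dim\cH_\chi=
\begin{cases}
1 & \chi\neq\sigma_T,\\
2 & \chi=\sigma_T,\ T\text{ split},\\
0 & \chi=\sigma_T,\ T\text{ non-split}.
\end{cases}
\end{equation}
The proof has two steps. First, the dimension of the space of operators commuting
with $\rho(T)$ is the number of $T$-orbits in the plane. This gives
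\[
\sum_\chi(\dim\cH_\chi-1)^2=1,
\]
so exactly one character is exceptional. Second, $\det\rho$ is trivial on $T$,
which forces that character to be $\sigma_T$.

We then derive the eigenbasis of the DFT. This includes a canonical splitting of
the two-dimensional character space, a point that \cite{GHS} leaves aside.

\subsection{Earlier proofs}

One approach to (\ref{dims}) is to compute the character of $\rho$. The proof to
which \cite{GHS} refers \cite[Appendix A.2]{GH} starts from an exact formula for
the kernel of $\rho(g)$, established elsewhere. It converts the Legendre symbol
in that formula into $\sigma_T(g)$, by a separate calculation for each type of
torus, and then sums over $T$. Character formulas of this kind go back to
G\'erardin \cite{Ge}; see \cite{L} for an elementary derivation and the history.

A shorter approach uses only Howe's identity $|\Tr\rho(g)|^2=\#\ker(g-I)$
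\cite{Ho}, which has simple proofs in \cite{P} and \cite[Proposition 5.3]{L}.
From these absolute values and the orthogonality relations, Zhu
\cite[Lemma 2]{Z} deduces that the spectrum is simple in the non-split case. This
is the closest argument to ours that we know for the Weil operators. It works up
to phases, so it does not tell which character is missing. The split case can be
handled separately, by explicit diagonalization \cite[Section 4]{KR}.

Both of our devices come from finite group theory. Computing the dimension of a
commutant once by orbits and once by a normal form goes back to Hall and Higman
\cite{HH}. For suitable cyclic groups acting on extraspecial groups, a
decomposition into a multiple of the regular character plus or minus one
unspecified linear character is classical \cite[Satz V.17.13]{Hu}. Determinants
are used to identify such linear characters by Isaacs \cite{I}; see also
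\cite[Propositions 5.4, 5.5 and 6.1]{L}. In \cite{GH} a determinant serves to
compare $F$ with $\rho(\w)$.

What we contribute is the observation that one count and one determinant prove all
of (\ref{dims}). The count replaces Howe's identity, the orthogonality relations
on $T$ and the separate model for the split torus. The determinant replaces the
character formula and the Legendre symbol calculations. We have not found this
proof of (\ref{dims}) in the literature.

\subsection{Generalizations}

As noted in \cite{GHS}, the theorem holds over every finite field of odd order.
This costs nothing here, so from now on $q$ is a power of the odd prime $p$ and
$Sp=SL_2(\Fq)$. The case $q=3$, where the Weil representation is not unique,
needs no special treatment.

\subsection{Structure of the paper}

We first recall the Heisenberg and Weil representations, with proofs of the facts
that we use. Next we turn to tori and prove (\ref{dims}). The whole proof
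consists of Lemma \ref{basis}, Lemma \ref{torus} and Section \ref{decomp}. We end
with the application to the DFT.

\section{Tori in the Weil Representation}

\subsection{The Heisenberg representation}

Let $V=\Fq^2$, with the form $\omega((a,b),(a',b'))=ab'-ba'$. Fix a non-trivial
additive character $\psi$ of $\Fq$, and let $\cH$ be the Hilbert space of complex
functions on $\Fq$. For $v=(a,b)\in V$ define a unitary operator by
\[
\pi(v)[f](x)=\psi\left(bx+\tfrac12ab\right)f(x+a).
\]
Substitution gives
\begin{equation}\label{product}
\pi(v)\pi(v')=\psi\left(\tfrac12\omega(v,v')\right)\pi(v+v').
\end{equation}
Thus $(v,z)\mapsto\psi(z)\pi(v)$ is a representation of the Heisenberg group
$V\times\Fq$. It is the standard realization used in \cite{GHS}.

\begin{lemma}\label{basis}
The $q^2$ operators $\pi(v)$, $v\in V$, form a basis of $\End(\cH)$.
\end{lemma}

\begin{proof}
The $q$ distinct characters $x\mapsto\psi(bx)$ span $\cH$. Hence, for fixed $a$,
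the operators $\pi(a,b)$ span the matrices supported on the entries $(x,x+a)$,
$x\in\Fq$. Letting $a$ vary, we span all $q\times q$ matrices.
\end{proof}

\subsection{The Weil representation}

By a \emph{Weil representation} we mean any homomorphism $\rho:Sp\to GL(\cH)$
such that
\begin{equation}\label{egorov}
\rho(g)\pi(v)\rho(g)^{-1}=\pi(gv)\qquad(g\in Sp,\ v\in V).
\end{equation}
By Lemma \ref{basis}, this equation determines each $\rho(g)$ up to a scalar. The
proof of (\ref{dims}) uses nothing about $\rho$ beyond this definition. For
completeness we recall why $\rho$ exists, following \cite[Theorem 4.3]{L}.

\begin{proposition}\label{exists}
For odd $q$ a Weil representation exists, and every Weil representation is
unitary.
\end{proposition}

\begin{proof}
By (\ref{product}) and Lemma \ref{basis}, the rule $\pi(v)\mapsto\pi(gv)$ defines
an automorphism of the matrix algebra $\End(\cH)$. It is therefore conjugation by
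an operator $U_g$, unique up to a scalar. This operator commutes with
$q^{-1}\sum_v\pi(v)$, which sends $f(x)$ to $f(-x)$. So $U_g$ preserves the
spaces of even and of odd functions. Their dimensions differ by one, so exactly
one non-zero multiple $\rho(g)$ of $U_g$ has the same determinant on both. By
this uniqueness, $\rho(gh)=\rho(g)\rho(h)$.

For any Weil representation, (\ref{egorov}) and $\pi(v)^*=\pi(-v)$ show that
$\rho(g)^*\rho(g)$ commutes with every $\pi(v)$. It is thus a positive scalar,
which equals $1$ because $\rho(g)$ has finite order.
\end{proof}

\subsection{The theory of tori}

A maximal torus $T\subset Sp$ is the group of elements of determinant one in a
subalgebra of $M_2(\Fq)$ isomorphic to $\Fq\times\Fq$ or to $\mathbb{F}_{q^2}$.
In the first case $T$ is \emph{split}: it is conjugate to the diagonal subgroup,
and we put $\varepsilon=1$. In the second case $T$ is \emph{non-split}: it is the
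norm one subgroup of $\mathbb{F}_{q^2}^\times$, and we put $\varepsilon=-1$. In
both cases $T$ is cyclic, of even order
\[
n=q-\varepsilon .
\]
We write $\sigma_T$ for its unique character of order two.

\begin{lemma}\label{torus}
The group $T$ acts freely on $V\smallsetminus\{0\}$, and every homomorphism
$\delta:Sp\to\mathbb{C}^\times$ is trivial on $T$.
\end{lemma}

\begin{proof}
An element of $T$ is diagonalizable over $\mathbb{F}_{q^2}$, with eigenvalues
$\alpha,\alpha^{-1}$. If it fixes a non-zero vector, then $\alpha=1$ and it is
the identity.

By row reduction, $Sp$ is generated by the matrices
$\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\c&1\end{smallmatrix}\right)$, whose $p$-th powers
are $I$. Hence $\delta^p=1$. On $T$ we also have $\delta^n=1$, and $n$ is prime
to $p$.
\end{proof}

\subsubsection{Decomposition with respect to a maximal torus}\label{decomp}

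For a character $\chi$ of $T$, let $\cH_\chi$ be the space of $f\in\cH$ with
$\rho(g)f=\chi(g)f$ for all $g\in T$.

\begin{theorem}\label{main}
Let $q$ be odd, let $\rho$ be a Weil representation of $SL_2(\Fq)$, and let $T$
be a maximal torus. Then $\dim\cH_\chi=1$ for every $\chi\neq\sigma_T$, and
$\dim\cH_{\sigma_T}=1+\varepsilon$.
\end{theorem}

\begin{proof}
Let $t$ generate $T$ and put $U=\rho(t)$. Since $U^n=I$, the operator $U$ is
diagonalizable. Let $\lambda$ run over all the $n$-th roots of unity, and let
$m_\lambda\geq0$ be the multiplicity of $\lambda$ as an eigenvalue of $U$. Then
$\dim\cH_\chi=m_{\chi(t)}$ and $\sum m_\lambda=q$.

\emph{The count.} The operators commuting with $U$ are those preserving its
eigenspaces, so they form a space of dimension $\sum m_\lambda^2$. On the other
hand, by Lemma \ref{basis} and (\ref{egorov}), they are the sums
$\sum_v c(v)\pi(v)$ with $c$ constant on $T$-orbits. By Lemma \ref{torus}, the
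number of orbits is $1+(q^2-1)/n=1+q+\varepsilon$. Therefore
\[
\sum_\lambda(m_\lambda-1)^2=(1+q+\varepsilon)-2q+(q-\varepsilon)=1 .
\]
So $m_\lambda=1$ for all $\lambda$ except one, say $\mu$, and
$m_\mu=q-(n-1)=1+\varepsilon$.

\emph{The determinant.} As $n$ is even, the product of all the $n$-th roots of
unity is $-1$. Hence $\det U=-\mu^{\varepsilon}$. But $\det U=1$, by Lemma
\ref{torus} applied to $\det\rho$. Thus $\mu=-1=\sigma_T(t)$.
\end{proof}

\begin{remark}
The theorem says that the character of $\rho|_T$ is the regular character plus
$\varepsilon\sigma_T$. So $\Tr\rho(g)=\varepsilon\sigma_T(g)$ for $g\in T$,
$g\neq I$. These values, from which \cite{GH} deduces the theorem, are here a
consequence of it.
\end{remark}

\subsection{Diagonalization of the discrete Fourier transform}

Put
\[
F[f](y)=\frac1{\sqrt q}\sum_{x\in\Fq}\psi(xy)f(x),
\qquad
\w=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
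\]
For $q=p$ and $\psi(x)=e^{2\pi ix/p}$, the operator $F$ is the DFT. From now on
$T$ is the centralizer of $\w$ in $Sp$.

\begin{lemma}\label{fourier}
We have $F=C\rho(\w)$ for a scalar $C$ with $C^4=1$. The group $T$ is a maximal
torus, split if $q\equiv1\pmod4$ and non-split if $q\equiv3\pmod4$.
\end{lemma}

\begin{proof}
Replacing $x$ by $x-a$ in the sum gives
\[
F[\pi(a,b)f](y)=\psi\left(-ay-\tfrac12ab\right)F[f](y+b),
\]
that is, $F\pi(v)=\pi(\w v)F$. So $\rho(\w)^{-1}F$ commutes with every $\pi(v)$,
and is a scalar $C$ by Lemma \ref{basis}. Since $F^4=\rho(\w)^4=I$, we have
$C^4=1$.

The matrices commuting with $\w$ form the algebra
$\Fq[\w]\cong\Fq[X]/(X^2+1)$. This is $\Fq\times\Fq$ if $-1$ is a square in
$\Fq$, and $\mathbb{F}_{q^2}$ otherwise.
\end{proof}

When $q\equiv1\pmod4$, the element $\w$ has two eigenlines $L,L'\subset V$, and
we put
\[
P=\frac1q\sum_{v\in L}\pi(v),\qquad P'=\frac1q\sum_{v\in L'}\pi(v).
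\]

\begin{theorem}\label{eigenbasis}
For odd $q$, the space $\cH$ is the orthogonal sum of the following $q$
eigenlines of $F$, which do not depend on the choice of $\rho$.
\begin{itemize}
\item If $q\equiv3\pmod4$: the spaces $\cH_\chi$ with $\chi\neq\sigma_T$.
\item If $q\equiv1\pmod4$: the spaces $\cH_\chi$ with $\chi\neq\sigma_T$, and the
eigenspaces of $P+P'$ for the two eigenvalues $1\pm q^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
The spaces $\cH_\chi$ are mutually orthogonal because $\rho$ is unitary, and $F$
acts on $\cH_\chi$ by the scalar $C\chi(\w)$. Two Weil representations differ by
a character of $Sp$, so they agree on $T$ by Lemma \ref{torus}. In view of
Theorem \ref{main}, it remains to split the plane $\cH_{\sigma_T}$ when
$q\equiv1\pmod4$.

By (\ref{product}), $\pi$ is a unitary representation of each of the groups $L$
and $L'$, so $P$ and $P'$ are orthogonal projectors. The definition of $\pi$ gives
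$\Tr\pi(0)=q$ and $\Tr\pi(v)=0$ for $v\neq0$. Hence $\Tr P=\Tr P'=1$ and
$\Tr PP'=1/q$. The images of $P$ and $P'$ are therefore spanned by unit vectors
$e$ and $e'$, which we can choose with $\langle e,e'\rangle=q^{-1/2}$.

Since $T$ preserves $L$ and $L'$, both $e$ and $e'$ are character vectors of $T$.
They are not orthogonal, so they belong to the same character. They are not
proportional, so this character is $\sigma_T$. Finally, $e+e'$ and $e-e'$ are
orthogonal eigenvectors of $P+P'$ with eigenvalues $1\pm q^{-1/2}$, and $P+P'$
vanishes on the orthogonal complement of their span.
\end{proof}

A unit vector on each of these lines gives the canonical basis $\Phi$, unique up
to the phases of its vectors.

\subsubsection{Multiplicities of eigenvalues of the DFT}

The classical multiplicities follow from one more determinant, evaluated as in
Schur's treatment of the Gauss sum \cite{S}.

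\begin{corollary}
For the DFT of odd prime length $p$, the multiplicities of the eigenvalues are
\[
\begin{array}{|l|c|c|c|c|}
\hline
 & 1 & -1 & i & -i\\ \hline
p=4l+1 & l+1 & l & l & l\\ \hline
p=4l+3 & l+1 & l+1 & l+1 & l\\ \hline
\end{array}
\]
\end{corollary}

\begin{proof}
Since $\w$ has order four and $C^4=1$, each fourth root of unity equals
$C\chi(\w)$ for exactly $n/4$ characters $\chi$. By Theorem \ref{main}, three of
these roots have multiplicity $n/4$, and the remaining one, $\nu$, has
multiplicity $n/4+\varepsilon$. Hence $\det F=(-1)^{n/4}\nu^{\varepsilon}$.

On the other hand, Vandermonde's formula gives
\[
p^{p/2}\det F=\prod_{0\leq j<k<p}2i\,e^{\pi i(j+k)/p}\sin\frac{\pi(k-j)}{p}.
\]
The sines are positive, the sum $\sum_{j<k}(j+k)=p(p-1)^2/2$ is a multiple of
$2p$, and $|\det F|=1$. So $\det F=i^{p(p-1)/2}$.

If $p=4l+1$, then $n/4=l$ and $\det F=(-1)^l$, so $\nu=1$. If $p=4l+3$, then
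$n/4=l+1$ and $\det F=(-1)^{l+1}i$, so $\nu=-i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BI} R. Balian and C. Itzykson, Observations sur la m\'ecanique quantique
finie, \emph{C. R. Acad. Sci. Paris S\'er. I} 303 (1986), 773--778.

\bibitem{Ge} P. G\'erardin, Weil representations associated to finite fields,
\emph{J. Algebra} 46 (1977), 54--101.

\bibitem{GH} S. Gurevich and R. Hadani, On the diagonalization of the discrete
Fourier transform, arXiv:0808.3281.

\bibitem{GHS} S. Gurevich, R. Hadani and N. Sochen, The discrete Fourier
transform: A canonical basis of eigenfunctions, arXiv:0808.3214.

\bibitem{HH} P. Hall and G. Higman, On the $p$-length of $p$-soluble groups and
reduction theorems for Burnside's problem, \emph{Proc. London Math. Soc.} (3) 6
(1956), 1--42.

\bibitem{Ho} R. Howe, On the character of Weil's representation, \emph{Trans.
Amer. Math. Soc.} 177 (1973), 287--298.

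\bibitem{Hu} B. Huppert, \emph{Endliche Gruppen I}, Springer, 1967.

\bibitem{I} I. M. Isaacs, Characters of solvable and symplectic groups,
\emph{Amer. J. Math.} 95 (1973), 594--635.

\bibitem{KR} P. Kurlberg and Z. Rudnick, Value distribution for eigenfunctions of
desymmetrized quantum maps, arXiv:math-ph/0101008.

\bibitem{L} F. Ladisch, The character of the Weil representation of a finite
abelian group of odd order, arXiv:2303.09676.

\bibitem{P} A. Prasad, On character values and decomposition of the Weil
representation associated to a finite abelian group, arXiv:0903.1486.

\bibitem{S} I. Schur, \"Uber die Gau{\ss}schen Summen, \emph{Nachr. Ges. Wiss.
G\"ottingen, Math.-Phys. Kl.} (1921), 147--153.

\bibitem{Z} H. Zhu, Sharply covariant mutually unbiased bases, arXiv:1503.00003.

\end{thebibliography}

\end{document}
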